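# The Cost of Centering in Partially Observed Dynamic Tensor Response Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

Tensor response regressions usually omit the intercept, because the data can be centered. We ask what centering costs when each response entry is observed with probability $p$. We allow unstructured intercepts along any set of $K$ modes, and show that they replace $p$ by an explicit effective probability $\pi(p)$. For $n$ subjects and a low-rank coefficient whose factors have $f$ constant pieces, the optimal squared error is $\sigma^2f/\{n\pi(p)\}$. This holds under a sample size condition, up to logarithms and a $1-o(1)$ factor in $p$, and a polynomial-time algorithm attains it. For $K=1$, the effective sample size falls from $np$ to the order of $\min\{np,(np)^2\}$. For $K\ge3$, there is a sharp transition at a homological threshold. In a $d\times d\times d$ array centered along all modes, nothing can be estimated when $pd<2.753\ldots$, even without noise. Above that constant, the algorithm attains the rate $\sigma^2f/(np)$ up to logarithms. The main tool is a Bernstein-type inequality for the strongly dependent residuals that centering produces.

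## 1 Introduction

A dynamic tensor response usually contains large effects that have nothing to do with the covariates. In a longitudinal imaging study, these include the mean image at each visit and the baseline anatomy of each subject. In an advertising study, they include each user's propensity to click. Such effects need not be sparse, low-rank or small. With complete data, subtracting means removes them. Zhou, Sun, Zhang and Li (2020) carry this convention over to partially observed responses, treating centering as no loss of generality. Their theory then lets $np$, the expected number of subjects observed at a given entry, tend to zero. Yet centering turns an entry observed in only one subject into zero. We ask how much information survives, and whether an efficient algorithm can use it.

Three lines of work bear on this question. The first concerns tensor completion and regression with missing entries (Jain and Oh, 2014; Cai et al., 2019; Zhou et al., 2020; Ma and Xia, 2024). It assumes that the entire mean is low-rank, and its analysis relies on independent entries. The second concerns offsets and fixed effects. Bro and Smilde (2003) explain that, with missing data, offsets must be fitted rather than subtracted. Balazsi et al. (2018) derive within transformations for incomplete multiway panels, and Jochmans and Weidner (2019) relate the accuracy of two-way effects to graph connectivity. Robin et al. (2020) treat low-rank matrices with bounded, sparse main effects. To our knowledge, this literature gives neither optimal rates for a tensor coefficient under unrestricted intercepts nor a sharp sampling threshold. The third line concerns the homology of random complexes (Aronshtam et al., 2013; Aronshtam and Linial, 2015; Linial and Peled, 2016). It determines the dimension of a random cycle space, and our threshold constants come from it. Dimension alone, however, does not show that this space retains the signal of a high-dimensional regression.

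In this article, we show that one number, $\pi(p)$, governs estimation for every choice of centered modes. We prove a minimax lower bound in terms of $\pi(p)$, attain it by an algorithm that needs no initial value, and evaluate $\pi(p)$.

The main difficulty is dependence. Near the threshold for $K\ge3$, every contrast that cancels the intercepts involves a constant fraction of the observations in a $K$-way array. The data therefore cannot be divided into small independent contrasts. We use two facts instead. Permutation symmetry limits the influence of any one entry on a rank-one signal. Averaging over slightly thinned samples limits the total influence of all entries.

We write $\circ$ for the outer product, $\times_j$ for the mode-$j$ product, $\|\cdot\|$ for the Euclidean or Frobenius norm, and $\|\cdot\|_\infty$ for the largest absolute entry. The full data array has $N$ entries, and $L=\log N$. Constants $C$ depend only on the fixed quantities $k,q,r,\mu,c_0$ introduced below, and $N$ is assumed to exceed such a constant. The notation $a\lesssim b$ means $a\le L^Cb$.

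Section 2 sets up the model, Section 3 gives the algorithm, and Section 4 states the theory. Section 5 evaluates the cost for an advertising design. The proofs appear in the Supplementary Materials.

## 2 Model

Subject $i\in[n]$ has a covariate $x_i\in\mathbb R^q$ and a response in $\mathbb R^{d_1\times\cdots\times d_k}$, where $k\ge2$ and mode $k$ is time. We stack the subjects along mode $0$, and put $d_0=n$, $\mathcal I=\prod_{j=0}^k[d_j]$ and $N=|\mathcal I|$. Let $\mathcal X\mathcal B$ be the array whose $i$th slice is $\mathcal B\times_{k+1}x_i$. The adjoint map is $\mathcal X^*\mathcal M=\sum_i\mathcal M_i\circ x_i$.

Fix a set $S\subseteq\{0,\ldots,k\}$ of $K$ modes with $0\in S$, and consider
$$
\mathcal Y=\mathcal X\mathcal B^*+\sum_{j\in S}\mathcal A_j+\mathcal E,\qquad 
\mathcal B^*=\sum_{l=1}^r w_l\,\beta_{l,1}\circ\cdots\circ\beta_{l,k+1}. \tag{1}
$$
The intercept $\mathcal A_j$ is constant along mode $j$ and otherwise arbitrary. Thus $S=\{0\}$ restores the intercept omitted by Zhou et al. (2020), and $S=\{0,k\}$ adds a baseline tensor for each subject. We observe $\mathcal Y$ on a set $\Omega\subseteq\mathcal I$.

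We normalize so that $\sum_ix_i=0$, $n^{-1}\sum_ix_ix_i^\top=I_q$, and $\beta_{l,j}$ sums to zero for $j\in S\setminus\{0\}$. For a nonsingular design this is only a reparametrization, since the covariates are fully observed and the removed terms can be absorbed in the intercepts. It does not increase the rank or add change points.

Let $\mathcal H$ be the space of arrays whose fibers sum to zero along every mode in $S$. It is the orthogonal complement of the intercepts. Let $\mathcal H_\Omega$ consist of the members of $\mathcal H$ supported on $\Omega$, and let $P$ and $P_\Omega$ be the orthogonal projectors onto $\mathcal H$ and $\mathcal H_\Omega$. Then $P_\Omega\mathcal Y$ is the residual from fitting the intercepts to the observed entries by least squares. When entries are observed independently with probability $p$, define the *effective probability*
$$
\pi(p)=\frac{\mathbb E\dim\mathcal H_\Omega}{\dim\mathcal H}.
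$$
It is nondecreasing in $p$, and it plays the role of $p$ in the following exact sense.

**Proposition 1.** $\mathbb EP_\Omega=\pi(p)P$.

## 3 Estimation

We first smooth the projector. Draw $u\in[0,L^{-2}]$ with density
$$\varphi(u)=L^3e^{L^3u}/(N-1).$$
Given $u$, let $R\subseteq\mathcal I$ contain each entry independently with probability $e^{-u}$. Put
$$
\bar P=\mathbb E_RP_{\Omega\cap R},\qquad \bar\pi=\mathbb E_u\pi(e^{-u}p),\qquad p_-=pe^{-1/L^2}.
$$
Then $\mathbb E\bar P=\bar\pi P$ and $\pi(p_-)\le\bar\pi\le\pi(p)$. This is a form of bagging (Breiman, 1996). Soloff et al. (2024) study its stabilizing effect in general, and Alon et al. (2025) also gain concentration by slightly changing a sampling probability.

We handle fusion in Haar coordinates. Split $[d_j]$ recursively into intervals that are as equal as possible. Each split gives a unit vector that sums to zero, is constant on each half, and vanishes elsewhere. Add the constant unit vector when $j\notin S$. A change point lies inside at most one interval at each level. Hence $r$ vectors with $f$ pieces each involve at most $F=rf\lceil\log_2N\rceil$ Haar coordinates.

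For a matrix $G$, the operator $\texttt{Sub}(G)$ keeps the $F$ rows of largest norm. It returns the projector onto the $r$ leading left singular vectors of that submatrix, padded with zeros.

**Algorithm 1.** Set $\hat{\mathcal B}^{(0)}=0$. For $t=0,1,\ldots$:

1. Compute $\mathcal Z=\hat{\mathcal B}^{(t)}+(n\bar\pi)^{-1}\mathcal X^*\bar P(\mathcal Y-\mathcal X\hat{\mathcal B}^{(t)})$, and express modes $1,\ldots,k$ in Haar coordinates.
2. Let $\mathcal Z'$ keep the $qF^k$ entries of $\mathcal Z$ of largest absolute value. Set $\hat Q_j=\texttt{Sub}\{\mathrm{unfold}_j(\mathcal Z')\}$ for $j\in[k]$.
3. Repeat $\lceil\log_2N\rceil$ times, simultaneously for $j\in[k]$:
$$\hat Q_j\leftarrow\texttt{Sub}\{\mathrm{unfold}_j(\mathcal Z\times_{l\in[k]\setminus\{j\}}\hat Q_l)\}.$$
4. Set $\hat{\mathcal B}^{(t+1)}=\mathcal Z\times_1\hat Q_1\cdots\times_k\hat Q_k$, in the original coordinates.

Step 1 uses only observed entries and does not depend on the intercepts. Steps 2–4 are a thresholded orthogonal iteration, in the spirit of Zhang and Han (2019). We take $p,r,f$ as known. Polynomially many Monte Carlo draws suffice to approximate $\bar P$ and $\bar\pi$, as shown in Section S.3, so each iteration takes polynomial time.

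## 4 Theory

**Assumption 1.**

(i) $\|x_i\|\le c_0$ for all $i$.

(ii) The $\beta_{l,j}$ are unit vectors and $w\le w_l\le c_0w$. For $j\in[k]$, each $\beta_{l,j}$ has at most $f$ constant pieces, and $(\beta_{1,j},\ldots,\beta_{r,j})$ has smallest singular value at least $1/c_0$.

(iii) $\|\beta_{l,j}\|_\infty\le\mu/\sqrt s$ for $j\in[k]$, where $f\le s\le\min_{j\in[k]}d_j$.

(iv) The entries of $\mathcal E$ are independent, centered and sub-Gaussian with variance proxy $\sigma^2$.

(v) Entries belong to $\Omega$ independently with probability $p$, independently of $\mathcal E$.

Part (iii) is the mass condition of Zhou et al. (2020). We do not require sparsity, which centering does not preserve. Centering an $s$-sparse factor with $s\le d_j/2$ changes its norm and its mass bound only by constant factors. We impose no minimal jump size and no bound on the intercepts.

### 4.1 Error bounds

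Our key result says that the smoothed residuals behave, against rank-one arrays, like independent observations made with probability $\bar\pi$.

**Theorem 1.** *Suppose Assumption 1(v) holds and $\pi(p_-)\ge1/N$. For fixed rank-one arrays $\mathcal M,\mathcal M'\in\mathbb R^{\mathcal I}$, with probability at least $1-2N^{-5}$,*
$$
\begin{aligned}
|\langle\mathcal M,(\bar P-\bar\pi P)\mathcal M'\rangle|&\lesssim\|\mathcal M\|_\infty\big(\sqrt{\bar\pi}\,\|\mathcal M'\|+\|\mathcal M'\|_\infty\big),\\
\|\bar P\mathcal M'\|&\lesssim\sqrt{\bar\pi}\,\|\mathcal M'\|+\|\mathcal M'\|_\infty .
\end{aligned}
$$

The theorem assumes no connectivity or spectral gap for the observation pattern. It applies even when the intercepts themselves cannot be estimated.

**Assumption 2.** Let $f_*=f^{k/2}$ if $k\ge3$, and $f_*=f^2$ if $k=2$. For a sufficiently large constant $C_0$,
$$
\min\big\{n\pi(p_-),\sqrt{n\pi(p_-)}\big\}\ge L^{C_0}f_*\,(s^{-k/2}+\sigma/w).
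$$

For $k=3$, this asks that $n\pi(p_-)$ exceed $(f/s)^{3/2}$, $f^3\sigma^2/w^2$ and $f^{3/2}\sigma/w$ by logarithmic factors. These parallel Assumptions 2 and 5 of Zhou et al. (2020), though they are stronger when $f$ is comparable to $s$. We do not claim that they are necessary.

**Theorem 2.** *Under Assumptions 1 and 2, with probability at least $1-1/N$, for all intercepts and all $t\ge1$,*
$$
\|\hat{\mathcal B}^{(t)}-\mathcal B^*\|\le\underbrace{2^{-t}w}_{\text{computational error}}+\underbrace{L^C\sigma\sqrt{\frac{f}{n\pi(p_-)}}}_{\text{statistical error}} .
$$

In particular, the iterates converge to $\mathcal B^*$ when $\sigma=0$. The next result shows that the statistical error is optimal.

**Theorem 3.** *Let $r=1$, $\mu\ge2$ and $f\ge5$, and let the errors be $N(0,\sigma^2)$ with $\sigma\ge0$. Let $\mathfrak R$ be the minimax risk for the loss $\|\hat{\mathcal B}-\mathcal B^*\|^2$, over all intercepts and all coefficients satisfying Assumption 1. Then*
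$$
\mathfrak R\ge C^{-1}\min\Big\{w^2,\frac{\sigma^2f}{n\pi(p)}\Big\}
\qquad\text{and}\qquad
\mathfrak R\ge w^2\,\mathbb P(\mathcal H_\Omega=\{0\}).
$$

The difference between $p$ and $p_-$ rarely matters. On the range where $\pi(p_-)\ge1/N$, monotonicity gives
$$\int\log\{\pi(p)/\pi(p_-)\}\,d\log p\le1/L.$$
So $\pi(p)\le2\pi(p_-)$ outside a set of values of $\log p$ of measure $O(1/L)$.

### 4.2 The effective probability

Put $\zeta(\lambda)=1/\lambda-1/(e^\lambda-1)$. For $K\ge2$ and $c\in(0,\infty)^S$, consider the equations
$$
z_j=1-e^{-\lambda_j},\qquad\lambda_j=c_j\prod_{l\in S\setminus\{j\}}z_l,\qquad j\in S. \tag{2}
$$
For a nonzero solution $z\in[0,1]^S$, define
$$\Phi(z)=\Big(\prod_{j\in S}z_j\Big)\Big\{1-\sum_{j\in S}\zeta(\lambda_j)\Big\},$$
and set $\Phi(0)=0$. The system is monotone, so it has a largest solution $\bar z$. Let $g(c)=\max\{0,\Phi(\bar z)\}$.

**Theorem 4.**

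*(a) If $K=1$, then*
$$\pi(p)=\frac{np-1+(1-p)^n}{n-1}\asymp p\min(1,np).$$

*(b) If $K\ge2$, $p\to0$ and $pd_j\to c_j$ for $j\in S$, then $\pi(p)/p\to g(c)$. For $K=2$, we have $g(c)>0$ if and only if $\prod_jc_j>1$. For $K\ge3$ and equal $c_j$, we have $g(c)>0$ if and only if their common value exceeds*
$$c_K^*=\frac{\lambda}{(1-e^{-\lambda})^{K-1}},\qquad\text{where }\zeta(\lambda)=1/K.$$

*(c) In the setting of (b), suppose $g(\kappa c)=0$ for some $\kappa>1$. Then $\pi(p)\asymp n^{-2}$ if $K=2$, and $\pi(p)=o(n^{-K})$ if $K\ge3$.*

Parts (b) and (c) adapt the results and methods of Linial and Peled (2016) to arrays with unequal sides. The constants $c_3^*\approx2.754$ and $c_4^*\approx3.907$ are theirs. Theorems 2 and 3 turn these constants into estimation thresholds.

**Corollary 1.** *Suppose Assumption 1 holds, $n=d_1=\cdots=d_k=d\to\infty$, $S=\{0,\ldots,k\}$ and $p=c/d$.*

*(a) If $c<c^*_{k+1}$, the risk in Theorem 3 satisfies $\mathfrak R\ge(1-o(1))w^2$, even when $\sigma=0$.*

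*(b) If $c>c^*_{k+1}$ and $f_*(s^{-k/2}+\sigma/w)\le L^{-C_0-1}$, then with probability tending to one, for all $t\ge1$,*
$$\|\hat{\mathcal B}^{(t)}-\mathcal B^*\|\le2^{-t}w+L^C\sigma\sqrt{f/(np)}.$$

Below the threshold, centering removes all information. Above it, centering leaves the rate in $np$ unchanged up to logarithms. Counting parameters does not locate this transition. For $k=2$ and $c_3^*<c<3$, the algorithm succeeds with about $cd^2$ observations, although there are about $3d^2$ free intercept parameters.

## 5 Applications

The advertising study of Zhou et al. (2020) has $n=80$ campaigns, seven time points and an observation rate of about $0.05$. We evaluate this design under Assumption 1(v), without reanalyzing the data.

With $S=\{0\}$, Theorem 4(a) gives $\pi(p)/p\approx0.76$, so about a quarter of the information is lost. Now add campaign-specific baselines, so that $S=\{0,k\}$. Counting only the constraints along time gives
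$$
\frac{\pi(p)}p\le\frac{80\{7p-1+(1-p)^7\}}{79\cdot6\,p}<0.17 .
$$

Ignoring this loss also creates bias. Suppose one first centers the observed responses and then applies the projected loss of Zhou et al. (2020). Let $\Pi_\Omega$ set unobserved entries to zero. Proposition 1 gives
$$
\mathbb E\|P_\Omega\mathcal Y-\Pi_\Omega\mathcal X\mathcal B\|^2=\text{const}-2n\pi(p)\langle\mathcal B^*,\mathcal B\rangle+np\|\mathcal B\|^2 .
$$
The minimizer is $\{\pi(p)/p\}\mathcal B^*$. For this design and $S=\{0\}$, the procedure therefore targets effects that are about 24% too small.

## Supplementary Materials

A *block* is a subarray obtained by fixing all indices outside $S$. Both $P$ and $P_\Omega$ are block diagonal, and the observation patterns of the blocks are independent and identically distributed. Let $b(p)$ be the expected dimension of $\mathcal H_\Omega$ within one block, so that
$$\pi(p)=b(p)\Big/\prod_{j\in S}(d_j-1).$$
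Let $\mathfrak G$ be the group that permutes the indices of each mode in $S$.

For an entry $e$, the space $\mathcal H_{\Omega\setminus e}$ has codimension at most one in $\mathcal H_{\Omega\cup e}$. Hence
$$
P_{\Omega\cup e}-P_{\Omega\setminus e}=\psi_e\psi_e^\top, \tag{3}
$$
where $\psi_e=\psi_e(\Omega)$ is either zero or a unit vector of $\mathcal H$ supported on the block of $e$. It does not depend on whether $e\in\Omega$. Also, $\psi_{\gamma e}(\gamma\Omega)=\pm\gamma\psi_e(\Omega)$ for $\gamma\in\mathfrak G$.

### S.1 Proof of Proposition 1

Within a block, invariance under $\mathfrak G$ implies that $(\mathbb EP_\Omega)_{ee'}$ depends only on which coordinates of $e$ and $e'$ agree. So $\mathbb EP_\Omega$ is a linear combination of Kronecker products of identity and all-ones matrices. Every product containing an all-ones matrix vanishes on $\mathcal H$. Thus $\mathbb EP_\Omega$ acts as a scalar on $\mathcal H$. It vanishes on $\mathcal H^\perp$, and taking traces identifies the scalar. ∎

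### S.2 Proof of Theorem 1

Write $\|X\|_{(\ell)}=(\mathbb E|X|^\ell)^{1/\ell}$ for $\ell\ge2$. For martingale differences $m_e$, we use the Rosenthal–Burkholder inequality (Pinelis, 1994, Theorem 4.1):
$$
\Big\|\sum_em_e\Big\|_{(\ell)}\le C\ell\Big\{\Big\|\Big(\sum_e\mathbb E[m_e^2\mid\mathcal F_{<e}]\Big)^{1/2}\Big\|_{(\ell)}+\big\|\max_e|m_e|\big\|_{(\ell)}\Big\}. \tag{4}
$$
For arbitrary nonnegative variables $X_e$, we also use the dual form of Doob's maximal inequality:
$$
\Big\|\sum_e\mathbb E[X_e\mid\mathcal F_{<e}]\Big\|_{(\ell)}\le\ell\Big\|\sum_eX_e\Big\|_{(\ell)}. \tag{5}
$$

**Step 1: random relabeling.** Let $\psi\in\mathcal H$ be a unit vector supported on one block, let $\gamma$ be uniform on $\mathfrak G$, and let $\mathcal M$ have rank one. We claim that
$$
\|\langle\gamma\psi,\mathcal M\rangle\|_{(\ell)}\le(C\sqrt\ell)^K\|\mathcal M\|_\infty. \tag{6}
$$

First take vectors $v,z$ with $\|v\|_\infty\le1$ and $\sum_az_a=0$. The coordinates of a uniformly permuted copy of $v$ are negatively associated (Joag-Dev and Proschan, 1983). Hoeffding's moment generating function bound therefore applies to each of the two sums $\sum_a(v_{\gamma(a)}-\bar v)z_a^{\pm}$, where $\bar v$ is the mean of $v$. Their difference satisfies
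$$\Big\|\sum_av_{\gamma(a)}z_a\Big\|_{(\ell)}\le C\sqrt\ell\,\|z\|.$$
Minkowski's inequality in $L^{\ell/2}$ extends this to vector-valued $z_a$ that sum to zero. Now contract the modes in $S$ one at a time. Each contraction leaves an array centered along the remaining modes, and the permutations are independent. This proves (6).

**Step 2: the total influence.** Regard $\bar P$ as a function of $\Omega$, and put
$$
D_e=\bar P(\Omega\cup e)-\bar P(\Omega\setminus e)=\mathbb E_R\big[1_{\{e\in R\}}\psi_e(\Omega\cap R)\psi_e(\Omega\cap R)^\top\big]\succeq0 .
$$
Let $\Gamma(u)=\mathbb E[P_{\Omega\cap R}\mid\Omega,u]$. Differentiating in the retention probability and using (3) gives
$$-\Gamma'(u)=\sum_{e\in\Omega}\mathbb E[1_{\{e\in R\}}\psi_e\psi_e^\top\mid\Omega,u].$$
Since $\varphi'=L^3\varphi$ and $0\preceq\Gamma\preceq I$, integration by parts yields
$$
\sum_{e\in\Omega}D_e=-\int\varphi\,\Gamma'\preceq\varphi(0)I+L^3\bar P\preceq L^3(2\bar\pi I+\bar P). \tag{7}
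$$
The last step uses $\bar\pi\ge1/N$.

**Step 3: the martingale.** Take $\ell=\lceil5L\rceil$ and reveal the indicators $\delta_e=1_{\{e\in\Omega\}}$ in a fixed order. Put
$$\alpha_e=\mathbb E[\langle\mathcal M,D_e\mathcal M\rangle\mid\mathcal F_{<e}],$$
and define $\alpha'_e$ in the same way from $\mathcal M'$. The law of $\Omega\cap R$ is invariant under $\mathfrak G$. Jensen's inequality and (6) therefore give
$$
\sum_e\mathbb E\alpha_e^\ell\le\sum_e\mathbb E|\langle\gamma\psi_e(\Omega\cap R),\mathcal M\rangle|^{2\ell}\le N(C\ell)^{K\ell}\|\mathcal M\|_\infty^{2\ell}.
$$
Thus $\|\max_e\alpha_e\|_{(\ell)}\lesssim\|\mathcal M\|_\infty^2$, and likewise for $\alpha'_e$.

Since $D_e$ does not depend on $\delta_e$, we have $p\alpha'_e=\mathbb E[\delta_e\langle\mathcal M',D_e\mathcal M'\rangle\mid\mathcal F_{<e}]$. By (5) and (7),
$$
\Big\|\sum_ep\alpha_e'\Big\|_{(\ell)}\lesssim y,\qquad y:=\|\langle\mathcal M',\bar P\mathcal M'\rangle\|_{(\ell)}+\bar\pi\|\mathcal M'\|^2 .
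$$

The Doob martingale of $\langle\mathcal M,\bar P\mathcal M'\rangle$ has differences
$$m_e=(\delta_e-p)\,\mathbb E[\langle\mathcal M,D_e\mathcal M'\rangle\mid\mathcal F_{<e}].$$
By Cauchy–Schwarz, $m_e^2\le\alpha_e\alpha'_e$ and $\mathbb E[m_e^2\mid\mathcal F_{<e}]\le p\alpha_e\alpha'_e$. So (4) and Hölder's inequality give
$$
\|\langle\mathcal M,(\bar P-\bar\pi P)\mathcal M'\rangle\|_{(\ell)}\lesssim\|\mathcal M\|_\infty(\sqrt y+\|\mathcal M'\|_\infty). \tag{8}
$$
Taking $\mathcal M=\mathcal M'$ in (8) gives
$$y\le2\bar\pi\|\mathcal M'\|^2+L^C\|\mathcal M'\|_\infty(\sqrt y+\|\mathcal M'\|_\infty).$$
Hence $\sqrt y\lesssim\sqrt{\bar\pi}\|\mathcal M'\|+\|\mathcal M'\|_\infty$. Substituting in (8) and applying Markov's inequality proves the first assertion. The second follows from the same bound on $y$, because $\|\bar P\mathcal M'\|^2\le\langle\mathcal M',\bar P\mathcal M'\rangle$. ∎

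### S.3 Proof of Theorem 2

The constants $C$ in this proof do not depend on $C_0$. Put $\rho=n\bar\pi$ and $\rho_0=\min(\rho,\sqrt\rho)$. Assumption 2 gives
$$
\rho_0\ge L^{C_0}f_*(s^{-k/2}+\sigma/w). \tag{9}
$$
It also gives $\pi(p_-)\ge1/N$ and $\rho\ge s^{-k/2}\ge s^{-(k-1)}$.

Let $U_j$ be an orthonormal basis of the span of $\beta_{1,j},\ldots,\beta_{r,j}$, and let $Q_j=U_jU_j^\top$. Then $\|U_j\|_\infty\le C/\sqrt s$, and $U_j$ has at most $F$ nonzero rows in Haar coordinates.

Moreover, $\sigma_r\{\mathrm{unfold}_j(\mathcal B^*)\}\ge w/c_0^2$. Indeed, the products of the factors outside mode $j$ have a Gram matrix that is a Hadamard product of correlation matrices. At least one of these matrices dominates $c_0^{-2}I$, so their product does too, by Schur's theorem.

**Step 1: one event for all iterations.** An *atom* is a tensor $\mathcal V=v_1\circ\cdots\circ v_{k+1}$, where $v_{k+1}$ is a coordinate vector and each other $v_j$ is a Haar vector or a column of $U_j$. There are at most $CN$ atoms. An atom with $h$ Haar factors satisfies $\|\mathcal V\|_\infty\le Cs^{-(k-h)/2}$, where sup norms always refer to the original coordinates.

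The atoms span the tensors centered along the modes in $S\setminus\{0\}$. This space contains $\mathcal B^*$ and all iterates. On it, define
$$
\theta(\Delta)=\inf\Big\{\sum_{\mathcal V}|a_{\mathcal V}|\,\|\mathcal V\|_\infty:\Delta=\sum_{\mathcal V}a_{\mathcal V}\mathcal V\Big\}.
$$
Then $\theta(\mathcal B^*)\le\theta_0:=Cws^{-k/2}$.

With $\Delta=\mathcal B^*-\hat{\mathcal B}^{(t)}$, the first step of the algorithm gives
$$
\mathcal W:=\mathcal Z-\mathcal B^*=\rho^{-1}\mathcal X^*\{(\bar P-\bar\pi P)\mathcal X\Delta+\bar P\mathcal E\}.
$$
For every atom, $\mathcal X\mathcal V$ has rank one, norm $\sqrt n$, and sup norm at most $c_0\|\mathcal V\|_\infty$. Apply Theorem 1 to all pairs of such arrays. Given $\Omega$, apply the sub-Gaussian tail bound to each $\langle\mathcal E,\bar P\mathcal X\mathcal V\rangle$. With probability at least $1-CN^{-3}$, simultaneously for all $\Delta$ and all atoms,
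$$
|\langle\mathcal W,\mathcal V\rangle|\lesssim\{\sigma+\theta(\Delta)\}\big(\rho^{-1/2}+\|\mathcal V\|_\infty/\rho\big).
$$

Work on this event, and suppose that $\sigma+\theta(\Delta)\le\nu\le2\sigma+\theta_0$. Then
$$
|\langle\mathcal W,\mathcal V\rangle|\le
\begin{cases}
\tau_0:=L^C\nu/\sqrt\rho,&\text{if }\mathcal V\text{ has at most one Haar factor},\\
\tau_1:=L^C\nu/\rho_0,&\text{for every atom}.
\end{cases}
$$
By (9), $\eta:=F^{k/2}\tau_1/w\le L^{C-C_0}$.

**Step 2: the subspaces.** Let $G^*$ have rank $r$, at most $F$ nonzero rows, and column projector $Q$. Suppose that every set of at most $2F$ rows of $G-G^*$ has Frobenius norm at most $\varepsilon$.

Restrict $G$ to the union of the retained rows and the true rows. The truncation of $G$ is a best $F$-row approximation of this restriction, so it lies within $2\varepsilon$ of $G^*$. Its best rank-$r$ approximation then lies within $4\varepsilon$ of $G^*$. Consequently,
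$$
\|\texttt{Sub}(G)-Q\|_{\rm op}\le4\varepsilon/\sigma_r(G^*). \tag{10}
$$

Write $\delta=\max_j\|\hat Q_j-Q_j\|_{\rm op}$. The same truncation argument, applied to entries, gives $\|\mathcal Z'-\mathcal B^*\|\le CF^{k/2}\tau_1$. So $\delta\le C\eta$ after the second step of the algorithm.

For the third step, apply (10) with $G^*=\mathrm{unfold}_j(\mathcal B^*\times_{l\ne j}\hat Q_l)$. Its $r$th singular value is at least $(1-k\delta)w/c_0^2$. Any $2F$ rows of $\mathrm{unfold}_j(\mathcal W\times_{l\ne j}Q_l)$ have norm at most $C\sqrt F\tau_0$. Replacing the $Q_l$ by the $\hat Q_l$ changes those rows by at most $C\delta F^{k/2}\tau_1$, since only $CF^k$ Haar coefficients of $\mathcal W$ are involved. Hence
$$
\delta_{\rm new}\le C\sqrt F\tau_0/w+C\eta\delta .
$$
For large $C_0$, we have $C\eta\le1/2$, and $k\delta\le1/2$ throughout. Also,
$$\frac{\eta w}{\sqrt F\tau_0}\le F^{(k-1)/2}s^{k/4}\le N.$$
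After $\lceil\log_2N\rceil$ repetitions, therefore, $\delta\le\bar\delta:=C\sqrt F\tau_0/w$. The new error $\Delta'=\mathcal B^*-\hat{\mathcal B}^{(t+1)}$ satisfies
$$
\|\Delta'\|\le Cw\bar\delta+C\tau_0+C\bar\delta F^{k/2}\tau_1\le Cw\bar\delta\lesssim\nu\sqrt{f/\rho}. \tag{11}
$$

**Step 3: contraction of $\theta$.** For $J\subseteq[k]$, obtain $\Delta'_J$ from $\Delta'$ by applying $I-Q_j$ in the modes $j\in J$ and $Q_j$ in the other response modes. These tensors sum to $\Delta'$.

If $|J|=h\ge1$, this operation annihilates $\mathcal B^*$. Since $\|(I-Q_j)\hat Q_j\|_{\rm op}\le\bar\delta$, we get $\|\Delta'_J\|\le Cw\bar\delta^h$. Moreover, $\Delta'_J$ is a combination of at most $CF^h$ orthonormal atoms with $h$ Haar factors. Therefore
$$
\theta(\Delta'_J)\le Cw\bar\delta^hF^{h/2}s^{-(k-h)/2}.
$$
By (11), the term $J=\emptyset$ obeys the bound for $h=1$. The bounds are geometric in $h$, so the two endpoints dominate:
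$$
\theta(\Delta')\lesssim\nu\Big\{\frac f{\sqrt{\rho s^{k-1}}}+\frac{f^{(k+1)/2}\bar\delta^{k-1}}{\sqrt\rho}\Big\}.
$$
By (9) and $s\ge f$,
$$
\rho s^{k-1}\ge L^{C_0}f^2,\qquad\bar\delta\le L^{C-C_0}\frac{\sqrt f}{f_*}\min(1,\sqrt\rho).
$$
The definition of $f_*$ gives $(\sqrt f/f_*)^{k-1}\le f^{-(k+1)/2}$. Hence $\theta(\Delta')\le\nu/2$ for large $C_0$.

By induction, we may take $\nu=2\sigma+2^{-t}\theta_0$ at iteration $t$. Since $L^C\theta_0\sqrt{f/\rho}\le w/2$ by (9), inequality (11) proves the theorem.

**Monte Carlo error.** By Hoeffding's inequality, $N^9$ draws approximate $\bar P$ in operator norm, and $\bar\pi$ in absolute value, to within $N^{-3}$ with probability at least $1-N^{-3}$. Since $\bar\pi\ge1/N$, both bounds of Theorem 1 absorb these errors. The approximation to $\bar P$ is still symmetric with range in $\mathcal H_\Omega$, so the proof above applies unchanged. ∎

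### S.4 Proof of Theorem 3

Give the total intercept the prior $N(0,a^2(I-P))$. Given $\Omega$ and $\mathcal B$, the observations are Gaussian with covariance
$$\sigma^2I+a^2\Pi_\Omega(I-P)\Pi_\Omega$$
on $\mathbb R^\Omega$. The kernel of the second term is $\mathcal H_\Omega$. Suppose $\sigma>0$. As $a\to\infty$, the Kullback–Leibler divergence between the laws of the data under $\mathcal B$ and $\mathcal B'$ tends to
$$
\frac{\mathbb E\|P_\Omega\mathcal X(\mathcal B-\mathcal B')\|^2}{2\sigma^2}=\frac{n\pi(p)\|\mathcal B-\mathcal B'\|^2}{2\sigma^2}. \tag{12}
$$

Let $h=\lfloor(f-1)/4\rfloor\ge f/8$ and $l=\lfloor s/(4h)\rfloor$. Divide the first $4hl\ge s/2$ coordinates into $h$ groups, each made of four intervals of length $l$. Define unit vectors that have constant magnitude on these coordinates and vanish elsewhere:

- $v$ has signs $(+,+,-,-)$ in every group;
- $v_\epsilon$ has signs $\epsilon_i(+,-,+,-)$ in group $i$, for $\epsilon\in\{\pm1\}^h$.

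These vectors sum to zero, and $v\perp v_\epsilon$. For $\delta\in[0,1]$, put
$$
\mathcal B_\epsilon=w\big(\sqrt{1-\delta^2}\,v+\delta v_\epsilon\big)\circ v\circ\cdots\circ v\circ(1,0,\ldots,0)^\top .
$$
Each $\mathcal B_\epsilon$ satisfies Assumption 1. The squared distance between two of them is $4w^2\delta^2/h$ times the Hamming distance between their sign vectors.

Choose $\delta^2=\min\{1,h\sigma^2/(8n\pi(p)w^2)\}$. Then (12) is at most $1/4$ for neighboring sign vectors. Pinsker's inequality and Assouad's lemma (Tsybakov, 2009, Theorem 2.12) give $\mathfrak R\ge w^2\delta^2/C$. This is the first bound, which is trivial for $\sigma=0$.

For the second bound, use the uniform prior on $\pm\mathcal B_\epsilon$ for one fixed $\epsilon$. If $\mathcal H_\Omega=\{0\}$, the smallest eigenvalue of the covariance tends to infinity with $a$, even when $\sigma=0$. The total variation distance between the two conditional laws then tends to zero. The conditional Bayes risk thus tends to $w^2$. ∎

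### S.5 Proofs of Theorem 4 and Corollary 1

**Part (a).** A block with $X\sim\mathrm{Binomial}(n,p)$ observations contributes dimension $(X-1)_+$. Taking expectations gives the formula. Its order follows from
$$\frac{\pi(p)}p=\frac1{n-1}\sum_{i=1}^{n-1}\{1-(1-p)^i\}.$$

**Part (b).** The upper bound follows the tree recursion of Bordenave et al. (2011) and Linial and Peled (2016). The lower bound follows the peeling argument of Aronshtam and Linial (2015).

Work in one block. By symmetry,
$$\pi(p)/p=(1+o(1))\,\mathbb E[(P_\Omega)_{ee}\mid e\in\Omega].$$
Explore the incidence graph of observed entries and fibers from $e$ to a fixed depth. A mode-$j$ fiber reveals $\mathrm{Binomial}(d_j-O(1),p)$ further entries. With probability tending to one, their $j$th coordinates are new, and hence so are their other fibers. The neighborhood therefore converges to a tree. The root lies on $K$ fibers, each mode-$j$ fiber has $\mathrm{Poisson}(c_j)$ child entries, and each child entry has one child fiber in every other mode.

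*Upper bound.* With one variable $a_v$ for each fiber $v$,
$$
(P_\Omega)_{ee}=\min_a\sum_{e'\in\Omega}\Big(1_{\{e'=e\}}-\sum_{v\ni e'}a_v\Big)^2 .
$$
Setting $a_v=0$ beyond a fixed depth gives a bounded, local upper bound. On the tree, let $\phi_v$ be the minimum cost below $v$ when $a_v=1$. Minimizing a quadratic gives
$$
\phi_v=\sum_{e'\text{ child of }v}\Big(1+\sum_{v'\text{ child of }e'}\phi_{v'}^{-1}\Big)^{-1},
$$
with $\phi=\infty$ at the boundary and $1/0=\infty$. As the depth grows, these values decrease to finite limits that satisfy the same recursion. Let $\phi_j$, $j\in S$, be the independent limits at the root fibers. Then
$$\limsup\frac{\pi(p)}p\le\mathbb E\Big(1+\sum_j\phi_j^{-1}\Big)^{-1}.$$

Put $\xi_j=(1+\sum_{l\ne j}\phi_l^{-1})^{-1}$. The variable $\phi_j$ is distributed as a sum of $\mathrm{Poisson}(c_j)$ independent copies of $\xi_j$. Thus $z_j=\mathbb P(\phi_j>0)$ solves (2). If $z=0$, the upper bound is zero. Otherwise every $z_j$ is positive, and we put $y=\prod_jz_j$.

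Writing $1_{\{\phi_j>0\}}$ as the sum of the shares of the Poisson summands and taking expectations gives
$$z_j=c_j\,\mathbb E\Big[\frac{\xi_j}{\xi_j+\phi_j};\ \xi_j>0\Big].$$
Subtracting the contribution of $\phi_j=0$, we obtain
$$
\mathbb E\Big[\frac{\xi_j}{\xi_j+\phi_j};\ \min_l\phi_l>0\Big]=\frac{z_j}{c_j}-\frac{(1-z_j)y}{z_j}=y\,\zeta(\lambda_j).
$$
On the event $\min_l\phi_l>0$,
$$\Big(1+\sum_j\phi_j^{-1}\Big)^{-1}=1-\sum_j\frac{\xi_j}{\xi_j+\phi_j},$$
and off this event the left side is zero. The upper bound therefore equals $\Phi(z)$.

*Intermediate solutions.* Let $H(z)=-z\log(1-z)$. Nonzero solutions of (2) have $z_j=H^{-1}(c_jy)$. They correspond, in increasing order, to the zeros of
$$\chi(\log y)=\sum_j\log H^{-1}(c_jy)-\log y.$$
Writing $\lambda_j=-\log\{1-H^{-1}(c_jy)\}$, we have
$$\chi'=\sum_j\frac{\lambda_j}{\lambda_j+e^{\lambda_j}-1}-1,$$
which is strictly decreasing. So $\chi'>0$ at any nonzero solution other than $\bar z$. The inequality $2\sinh(\lambda/2)>\lambda$ is equivalent to
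$$
\zeta(\lambda)>\frac{\lambda}{\lambda+e^\lambda-1}. \tag{13}
$$
Hence $\Phi<0$ at any such solution, and $\limsup\pi(p)/p\le g(c)$.

*Lower bound.* For a fixed number of rounds, delete all entries that are alone on one of their fibers. The dimension of $\mathcal H_\Omega$ is at least the number of remaining entries minus the number of fibers that meet them. This difference equals
$$\sum_{e\text{ remaining}}\Big\{1-\sum_j\frac1{n_j(e)}\Big\},$$
where $n_j(e)$ counts the remaining entries on the mode-$j$ fiber of $e$. The summand is bounded and local. We may thus pass to the tree and then let the number of rounds grow.

Call a fiber *live* if it has a child entry whose child fibers are all live, taking the largest assignment with this property. A mode-$j$ fiber is live with probability $\bar z_j$. The root survives all rounds exactly when its $K$ fibers are live. Given this event, $n_j(e)-1$ is $\mathrm{Poisson}(\lambda_j)$ conditioned to be positive, with $\lambda_j$ evaluated at $\bar z$. So $1/n_j(e)$ has conditional mean $\zeta(\lambda_j)$, and $\liminf\pi(p)/p\ge\Phi(\bar z)$. Since $\pi\ge0$, the limit is $g(c)$.

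*Positivity.* The same hyperbolic sine inequality shows that $\zeta$ decreases strictly from $1/2$ to $0$. For $K=2$, it follows that $g>0$ exactly when $\bar z\ne0$. In this case $\chi$ decreases strictly from $\frac12\log\prod_jc_j$ to $-\infty$, which gives the stated condition.

For $K\ge3$ and equal $c_j$, the largest solution is symmetric. Thus $g>0$ exactly when its $\lambda$ satisfies $\zeta(\lambda)<1/K$. By (13), the function $\lambda/(1-e^{-\lambda})^{K-1}$ is strictly increasing on that range. This gives the threshold $c_K^*$.

**Part (c).** For $K=2$, the dimension within a block is the cycle rank of a subcritical bipartite random graph. Its expectation is at most the expected number of cycles, which is at most
$$\sum_{l\ge2}\Big(p^2\prod_{j\in S}d_j\Big)^l=O(1).$$
The number of four-cycles is asymptotically Poisson with positive mean. Hence $b(p)\asymp1$.

For $K\ge3$, we use Theorem 4.1 of Aronshtam et al. (2013). Let $m\ge2$, and include each $m$-simplex on $D$ vertices independently with probability $c'/D$, for any fixed $c'>0$. A *core* is a nonempty family of $m$-simplices that covers each of its $(m-1)$-faces at least twice. The theorem states that, for some $\delta>0$ and with probability tending to one, every minimal core with at most $\delta D^m$ simplices contains the boundary of an $(m+1)$-simplex.

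Fix $1<\kappa'<\kappa$ and put $p'=\kappa'p$. Regard each entry of a block as a $(K-1)$-simplex on $D=\sum_{j\in S}d_j$ vertices. Its $(K-2)$-faces are its fibers. At probability $p'$, these simplices can be coupled to lie inside the random complex above, for a large enough $c'$. They form a $K$-partite complex, which contains no boundary of a $K$-simplex.

The support of a nonzero member of $\mathcal H_\Omega$ is a core, and each of its entries has $\psi_e\ne0$. So, outside an event of vanishing probability, a block of positive dimension contains at least $\delta D^{K-1}$ observed entries with $\psi_e\ne0$.

By (3), the expected number of such entries is $p'b'(p')$. The events $\{\psi_e\ne0\}$ are increasing, so $b$ is convex. By part (b),
$$
p'b'(p')\le\frac{\kappa'}{\kappa-\kappa'}\,b(\kappa p)=o(n^{K-1}).
$$
Markov's inequality now shows that the probability $\varepsilon$ of positive dimension at $p'$ tends to zero.

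Finally, let $X$ be the dimension within a block at probability $t\in[p,p']$. Cauchy–Schwarz gives $b(t)^2\le\varepsilon\,\mathbb EX^2$, so $\mathrm{Var}\,X\ge b(t)^2/(2\varepsilon)$ once $\varepsilon\le1/2$. Adding an entry changes $X$ by zero or one, so the Efron–Stein inequality gives $\mathrm{Var}\,X\le tb'(t)$. Integrating $-(1/b)'\ge1/(2\varepsilon t)$ over $[p,p']$ yields
$$b(p)\le2\varepsilon/\log\kappa'\to0 .$$
This proves (c). ∎

**Corollary 1.** There is only one block. Below the threshold, $\mathbb P(\mathcal H_\Omega\ne\{0\})\le b(p)\to0$, and Theorem 3 gives (a). Above the threshold, $n\pi(p_-)\to c\,g(c,\ldots,c)>0$. Assumption 2 then holds for large $d$, and Theorem 2 gives (b). ∎
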